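# Dimension-Free Linear Model Clustering over Networks: A Minimax-Optimal Polynomial-Time Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of the $K$ nodes of a network holds $n$ samples from one of $S$ unknown linear models in $\mathbb R^d$, and the nodes sharing a model form a connected cluster. We determine how accurately the nodes can learn their own models in high dimension, and we attain this accuracy in polynomial time. For clusters of comparable size and average degree $\Delta$, the minimax squared error per node, clipped at the noise level $\sigma^2$, has order $\sigma^2\min\{1,n^{-1}\log\min(\Delta,S)\}$. This holds once $K$ exceeds a fixed polynomial in $d$, $S$ and the logarithm of the signal-to-noise ratio. On a sparse network, a constant number of samples per node therefore suffices, whatever the dimension and the number of clusters. We need no separation between the models, no bound on the cluster boundaries, no initialization and no Gaussian design. Computation and communication are linear in $K$.

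## 1 Introduction

We study distributed linear model clustering as formulated by Zhang, Liu and Zhu (2019). A network has $K$ nodes, divided into $S$ unknown clusters. Every node in cluster $s$ holds $n$ independent samples from
$$y=\langle w^{(s)},x\rangle+\varepsilon,\qquad x\in\mathbb R^d. \tag{1}$$
Each node wants to estimate its own coefficient vector, exchanging messages only along the edges.

Cooperation matters most when $n\ll d$, as when a sensor or a phone records a few observations of many features. Existing network methods say little about this regime. Tree-based methods that compare local least squares fits need $n\ge d$. Methods for mixed linear regression work in high dimension but ignore the network, and a node then needs about $\log S$ samples merely to recognize its model among $S$ known ones.

Connectivity suggests that far fewer samples could suffice, since a node of degree $\Delta$ only has to decide which neighbor to agree with. The obstacle is that its neighbors are equally uninformed. It takes about $d/n$ nodes of one cluster to fit a model, and a node can lie in exponentially many connected sets of that size. This raises the following question: *can a polynomial-time algorithm use connectivity alone to make the number of samples per node independent of both the dimension and the number of clusters?*

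We prove that it can. Our results are as follows.

- *Minimax rate.* Suppose every cluster contains an $\alpha$ fraction of the nodes, has average degree at most $\Delta$, and consists of connected pieces of at least $\ell$ nodes. In high dimension and for polynomially large $K$, the optimal error per node is $\sigma^2\min\{1,h/n\}$ up to constants, where
$$h=\min\Big\{\log\frac1\alpha,\ \log\Delta+\frac1\ell\log\frac1\alpha\Big\}. \tag{2}$$
For connected clusters, $h\asymp\log\min\{\Delta,1/\alpha\}$.
- *Polynomial-time estimator.* We compute a short list that approximates all the coefficient vectors. It is learned from small groups of nearby nodes, almost all of which may mix several clusters. The exponent of the running time does not depend on $n$, $\Delta$, $\ell$ or the signal-to-noise ratio.
- *Distributed assignment.* A local pricing algorithm assigns list members to nodes at the optimal rate. It succeeds even though a node may have too few samples to choose from the list by itself.

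The longer proofs are in the supplementary material at the end.

## 2 Related work

Fusion penalties for clustered regression were developed by Hallac et al. (2015), Tang and Song (2016) and Li and Sang (2019), among others. Risk bounds for graph denoising (Hütter and Rigollet, 2016; Padilla et al., 2018; Fan and Guan, 2018) grow with the size or total variation of the cluster boundaries. In our setting every node may lie on a boundary. The principle that a weak signal along a path can outweigh the number of paths appears in Arias-Castro et al. (2008), for scalar detection.

Without a network, (1) is mixed linear regression with batches. For balanced clusters, the polynomial-time methods of Kong et al. (2020a) and Jain et al. (2023) need some batches of size $\tilde\Omega(\sqrt S)$. Higher moments reduce this to $S^{a}$ with an exponent growing as $1/a$, and to polylogarithmic size in quasi-polynomial time (Kong et al., 2020b; Diakonikolas et al., 2025b). For Gaussian designs there are also polynomial-time results with single samples (Diakonikolas and Kane, 2024; arXiv:2612.50967). Several of these works need far fewer nodes than we do, or tolerate corrupted batches. However, no method that ignores the edges can achieve a per-node error below order $\sigma^2\min\{1,\log S/n\}$ (Remark 2).

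We borrow several techniques. Building a projection of a high-order tensor one factor at a time is due to Li and Liu (2022) and was generalized by Diakonikolas and Kane (2024). Repeated dimension reduction after suppressing large shifts appears in Diakonikolas et al. (2025a). Descent with clipped gradients and pruned lists follows Jain et al. (2023) and Diakonikolas et al. (2025b). Our pricing scheme is a Lagrangian method for facility location (Cornuéjols et al., 1977), analyzed through an exponential inequality in the style of Barron and Cover (1991).

The closest work is Zhang, Liu and Zhu (2019). They build a minimum spanning tree from local least squares estimates, fit an adaptive fused lasso on it by ADMM, and ask for statistical guarantees at cost $\Theta(K)$. The present paper differs in three ways:

1. Their theory fixes $K$, $d$ and $S$ and lets $n\to\infty$. Ours allows $n$ to stay bounded while all three grow.
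2. They select one tree, whereas we keep every short piece of every possible tree that is cheap to describe.
3. They prove selection consistency and asymptotic normality. Exact selection is impossible for bounded $n$, and we prove matching finite-sample error bounds instead.

## 3 Model and problem statement

Let $G=(V,E)$ be a connected graph with $K$ nodes and clusters $V_1,\dots,V_S$. Write $w_v=w^{(s)}$ for $v\in V_s$. The algorithm knows parameters $\alpha\in(0,1/4]$, $\sigma,R>0$, $\kappa\ge2$ and integers $\Delta\ge4$, $\ell\ge1$ for which the following hold.

**Assumption 1.** For every $s$, we have $|V_s|\ge\alpha K$ and $\sum_{v\in V_s}\deg_G(v)\le\Delta|V_s|$. Every connected component of $G[V_s]$ has at least $\ell$ nodes.

**Assumption 2.** All samples are independent. Those in cluster $s$ have a common unknown law satisfying (1), with $\|w^{(s)}\|\le R$ and
$$\kappa^{-1}I\preceq\Sigma_s:=\mathbb E xx^\top\preceq I,\qquad \|\langle u,x\rangle\|_{L^8}\le\kappa\|u\|,\qquad \mathbb E[e^{a\varepsilon}\mid x]\le e^{a^2\sigma^2/2}$$
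for all $u\in\mathbb R^d$ and $a\in\mathbb R$.

Throughout, $C$ and $c$ denote positive constants that depend only on $\kappa$ and may change between occurrences. We put
$$H=\log\frac1\alpha,\qquad \Pi=\frac d\alpha\log\Big(e+\frac{R\sqrt n}{\sigma}\Big),\qquad \mathrm{Err}=\frac1K\sum_{v\in V}\min\{\|\hat w_v-w_v\|^2,\sigma^2\}.$$
Costs are counted in real arithmetic, with Gaussian sampling and eigendecomposition available. A spanning tree of $G$ is given for routing.

**Theorem 1 (Upper bound).** *There are a constant $C$ and a randomized algorithm with the following property. Under Assumptions 1 and 2, for every $n\ge1$ and $K\ge\Pi^C$, with probability at least $0.95$,*
$$\mathrm{Err}\le C\sigma^2\min\{1,h/n\}.$$
*The algorithm uses at most $Kn\Pi^C$ operations and sends at most $K\Pi^C$ numbers over edges.*

**Theorem 2 (Lower bound).** *There is a universal $c>0$ with the following property. Fix $\alpha,\Delta,\ell,n,\sigma$, and let $d\ge\log_2(1/\alpha)$ and $R\ge2\sigma$. For arbitrarily large $K$ there is a network on which every estimator has $\mathrm{Err}\ge c\sigma^2\min\{1,h/n\}$ with probability at least $0.9$, on some instance satisfying Assumptions 1 and 2. This holds for Gaussian design and noise, even if $w^{(1)},\dots,w^{(S)}$ are revealed.*

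Separation turns estimation into clustering. Discarding the nodes with error at least $\delta/4$ gives the following.

**Corollary 1.** *Suppose the $w^{(s)}$ are at mutual distance at least $\delta$. On the event of Theorem 1 there is a set containing all but a fraction $C(1+\sigma^2/\delta^2)h/n$ of the nodes, within which $u$ and $v$ share a cluster if and only if $\|\hat w_u-\hat w_v\|<\delta/2$.*

**Remark 1.** Some clipping of the loss is needed for a bound free of $R$, because Assumption 2 allows $x=0$ with positive probability. If $R=O(\sigma)$, projecting the estimates onto the ball of radius $R$ makes $\mathrm{Err}$ comparable to the ordinary mean squared error.

**Remark 2.** Requiring only that each node have a neighbor in its own cluster corresponds to $\ell=2$. By (2), this gains only a constant factor. Pieces of $H/\log\Delta$ nodes already give the full benefit of connectivity. Moreover, every partition has connected clusters in some path on the nodes. An estimator that ignores the edges is therefore subject to the lower bound for $\ell=1$, where $h=H$, even when the clusters are connected and the degrees are bounded.

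## 4 Problem reformulation: a block-based approach

We replace the network by a family of small node sets, called *blocks*. Let $t=\lfloor H/h\rfloor$, so that $H/(2h)\le t\le H$. A block of $t$ nodes holds $nt$ samples. Naming it costs $O(t\log\Delta)$ nats and naming its model costs $O(H)$ nats, which is $O(h)$ per node.

If $t=1$, the blocks are the singletons. Otherwise $t\le\ell$ and $t\log\Delta\le H$, and we proceed as follows. A *port* is a pair $(v,e)$ with $e$ an edge at $v$. Each node orders its ports cyclically and marks one of them. A *turn* moves to the next port of the same node, and a *crossing* moves to the other end of the current edge.

A *short walk* starts at any port and makes $(\Delta+2)t$ moves, at most $t$ of which are crossings. It *collects* the nodes whose marked ports it visits. A block is any nonempty subset of the nodes collected by a short walk. Call a block *large* if it has at least $t/8$ nodes.

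**Lemma 1.** *Every singleton is a block, and so is every nonempty subset of a block. Under Assumption 1 there is an integer $m=\lceil CH\rceil$ such that:*

1. *each block has at most $t+1$ nodes, and each node lies in at most $e^{CH}$ blocks;*
2. *each $V_s$ can be partitioned into at most $4|V_s|/t$ blocks;*
3. *for each $s$, a uniformly random block is large and contained in $V_s$ with probability at least $e^{-m}$.*

Thus a random block lies inside a given cluster with inverse-polynomial probability. The remaining blocks may display as many as $S^t$ patterns of coefficients. This number is superpolynomial, so the moment tensors of blocks lack the low rank on which implicit moment methods rely.

## 5 Statistical estimator: a filtered tensor approach

We first isolate the computational problem. A *tuple source* draws distributions $Q_1,\dots,Q_m$ on $\mathbb R^d$ from an arbitrary fixed joint law. It then reveals ten draws from each $Q_j$, all conditionally independent. Calls to the source are independent.

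**Theorem 3.** *For each $\beta\in(0,1]$ there are $C_\beta$ and $\gamma\in(0,\beta]$ with the following property. Suppose every $Q_j$ has covariance at most $I$. Suppose also that, with probability at least $e^{-m}$, all the $Q_j$ have mean $\mu$, where $\beta\le\|\mu\|\le1$. An algorithm given $m$ and $\beta$ uses $(de^m)^{C_\beta}$ calls and operations and returns at most $e^{C_\beta m}$ vectors of norm at most one. With probability at least $1/2$, one of them satisfies $\langle u,\mu\rangle\ge\gamma$.*

The other means may be arbitrarily many and arbitrarily large. The proof filters out tuples whose projected tensors are large, and finds a subspace of dimension $e^{O(m)}$ that captures half of the squared norm of $\mu^{\otimes m}$. It then extracts a direction from the partial gradients of a random multilinear form.

We apply Theorem 3 to gradients of the squared loss. Given a center $\theta$, a scale $\rho$ and $b$ samples $(X,\mathbf y)$ of one node, define
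$$g=\frac1{2\rho}\min\Big\{1,\frac{\omega\sqrt b}{\|\mathbf y-X\theta\|}\Big\}\frac{X^\top(\mathbf y-X\theta)}{b},\qquad \omega=a_0\sqrt{\rho^2+\sigma^2}, \tag{3}$$
where $a_0\ge1$ is a constant.

**Lemma 2.** *Let the node belong to $V_s$, let $z=w^{(s)}-\theta$, and suppose $b\rho^2\ge\sigma^2$. Then $\operatorname{Cov}(g)\preceq C\omega^2(b\rho^2)^{-1}I$ for every $z$. If $z^\top\Sigma_sz\le\rho^2$, then $\|2\rho\,\mathbb Eg-\Sigma_sz\|\le C\rho/a_0$. Here $C$ does not depend on $a_0$.*

This section uses only the first $\lfloor n/2\rfloor$ samples of each node. Put $q=\lceil8m/t\rceil\le Ch$ and $b=\lfloor n/(20q)\rfloor$. The *source at $(\theta,\rho)$* draws a uniform block, and returns zeros if the block is not large. Otherwise it distributes the indices $1,\dots,m$ among the nodes of the block, at most $q$ per node. For each index it evaluates (3) on ten groups of $b$ samples, all groups being disjoint.

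We use two subroutines.

- **Expand**$(\theta,\rho)$ returns all vertices of a tree of constant depth $k_0$ rooted at $\theta$. The children of $\theta'$ are the vectors $\theta'+\gamma\rho u$, where $u$ ranges over the output of Theorem 3 for the source at $(\theta',\rho)$.
- **Select**$(\mathcal C)$ draws a uniform block and returns the member of $\mathcal C$ with the least squared loss on that block.

Put $\tau^2=C_*\sigma^2h/n$ for a large constant $C_*$, and $i_0=\max\{0,\lceil\log_2(R/\tau)\rceil\}$. Let
$$q_0=2^{-k_0-3}e^{-m},\qquad J=\big\lceil4q_0^{-1}\log(100(i_0+1)/\alpha)\big\rceil.$$
Start with a population of $J$ zero vectors. For $\rho=2^{i_0}\tau,\dots,4\tau,2\tau$, replace it by $J$ independently generated vectors. To generate one, sample $\lceil1/q_0\rceil$ current members with replacement, apply Expand to each, and apply Select to the union. Finally, let $\mathcal L$ consist of $\lceil q_0^{-1}\log(100/\alpha)\rceil$ random members of the last population.

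**Theorem 4.** *The constants can be chosen so that the following holds for $n\ge C_*h$ and $K\ge\Pi^C$. The procedure draws at most $\Pi^C$ blocks, and $|\mathcal L|\le e^{CH}$. With probability at least $0.97$, every $w^{(s)}$ is within distance $\tau$ of a member of $\mathcal L$.*

## 6 Optimization algorithm: a price-based distributed approach

A node that chooses from $\mathcal L$ alone overfits, because $\log|\mathcal L|$ may far exceed $n$. Letting each block choose separately also fails, since a mixed block may favor the average of its models. We instead let blocks compete for nodes.

Let $L_v(\theta)$ be the sum of squared residuals on the second half of the samples of $v$. An *offer* is a pair $(B,\theta)$ consisting of a block and a member of $\mathcal L$. Choose $\bar N\in[e^H,e^{CH}]$ bounding the number of offers that contain any one node, and set
$$\lambda=4\sigma^2\log\bar N,\qquad \eta=\sigma^2/\bar N^2,\qquad T=\lceil4\lambda^2/(\eta\sigma^2)\rceil .$$
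Node $v$ holds a price, initially $p_v^0=\min_{\theta\in\mathcal L}L_v(\theta)$. In round $k$, an offer $(B,\theta)$ is *open* if
$$\sum_{v\in B}\big(p_v^k-L_v(\theta)\big)>\lambda. \tag{4}$$
If $N_v^k$ open offers contain $v$, then $v$ updates its price by
$$p_v^{k+1}=p_v^k+\eta(1-N_v^k). \tag{5}$$

> **Algorithm 1.**
> 1. Every node enumerates the blocks containing it.
> 2. A root computes $\mathcal L$ as in Section 5 and broadcasts it.
> 3. The nodes run (4) and (5) for $k=0,\dots,T-1$.
> 4. Node $v$ picks uniformly a triple $(k,B,\theta)$ such that $v\in B$ and $(B,\theta)$ was open in round $k$. It outputs $\hat w_v=\theta$.

**Theorem 5.** *Step 4 is always well defined. If $\mathcal L$ has the properties in Theorem 4, then $\mathbb E[\mathrm{Err}\mid\mathcal L]\le C\sigma^2h/n$.*

*Proof of Theorem 1.* If $n<C_*h$, any output satisfies the bound. Otherwise combine Theorems 4 and 5 with Markov's inequality.

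It remains to count costs. Each node explores $e^{CH}$ short walks through its marked port, and each walk crosses at most $t$ edges. Let a block be owned by its smallest node. Summing the numbers of owned blocks over the routing tree lets the root sample blocks uniformly. Each of the $\Pi^C$ sampled blocks performs $n\Pi^C$ operations and exchanges $\Pi^C$ numbers with the root, over at most $K$ edges. Broadcasting $\mathcal L$ costs $Kde^{CH}$, and evaluating the losses costs $Knde^{CH}$. Finally, there are $T\le e^{CH}$ rounds and at most $K\bar N$ offers, each handled along its own short walk. ∎

## 7 Lower bound

*Proof of Theorem 2.* We use two constructions. In both, half of the nodes have fixed labels and the others form *free groups* of $f$ nodes.

(a) Let $S=\min\{\Delta-2,\lfloor1/(2\alpha)\rfloor\}$ and $f=1$. Take $S$ paths of $K/(2S)$ nodes, one for each label. For each position $i$, add $S$ free nodes adjacent to the $i$th node of every path.

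(b) Let $S=\lfloor1/(2\alpha)\rfloor$ and $f=\ell$. Take a single path. Split its first half into $S$ equal intervals, one for each label, and its second half into free intervals of $\ell$ nodes.

For large $K$ divisible by $2S\ell$, every labeling of the free groups satisfies Assumption 1. Since $h\le\min\{H,\log\Delta\}+H/\ell$, one of the constructions has $(\log S)/f\ge ch$. Use that one, with independent uniform labels, $x\sim N(0,I)$ and $\varepsilon\sim N(0,\sigma^2)$.

Put $\delta^2=\sigma^2\min\{1,\log S/(80nf)\}$. By volume comparison, the ball of radius $2\delta$ contains $2^d\ge S$ points at mutual distance at least $\delta$. Take $S$ of them as the coefficients. The Kullback–Leibler divergence between the data of a group under any two labels is at most $8nf\delta^2/\sigma^2\le0.1\log S$. The binary divergence satisfies $\mathrm{kl}(3/4\,\|\,1/S)>0.1\log S$ for all $S\ge2$. By Fano's inequality, the Bayes error for a group's label is therefore at least $1/4$.

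There are $M=K/(2f)$ groups. Their posterior Bayes errors are independent, and their labels are independent given the data. Two applications of Hoeffding's inequality show that any rule mislabels at least $M/8$ groups with probability at least $1-2e^{-M/128}$.

Apply this to the rule that rounds each $\hat w_v$ to the nearest coefficient and takes a plurality vote within each group. In a mislabeled group, at least half of the nodes have error at least $\delta/2$. Hence $\mathrm{Err}\ge\delta^2/128$ with probability at least $0.9$ for large $K$. Averaging over the labels gives a fixed instance with the same property. ∎

## 8 Conclusion

For linear model clustering on a large network, connectivity reduces the effective number of parameters per node to the logarithm of the degree. This is optimal, and it is attained in polynomial time at a cost linear in $K$.

Two limitations remain. The exponent in the condition $K\ge\Pi^C$ is very large, so Algorithm 1 establishes tractability and is not a practical method. Also, although $\mathcal L$ approximates every coefficient vector, the assignment guarantee is an average over nodes and may be poor on an individual small cluster. Finding the smallest $K$ that permits efficient algorithms, and proving a guarantee for each cluster, are natural next problems.

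## Supplementary material

### A Proof of Lemma 1

The case $t=1$ is immediate, so let $t\ge2$. The closure properties follow from the definition.

*Part 1.* A short walk visits at most $t+1$ nodes. There are at most $(e(\Delta+2))^t$ sequences of $(\Delta+2)t$ moves with at most $t$ crossings. Turns and crossings are permutations of the ports. A walk is therefore determined by its sequence of moves and a time at which it visits the marked port of $v$. So $v$ lies in at most
$$\big((\Delta+2)t+1\big)\,(e(\Delta+2))^t\,2^{t+1}\le e^{Ct\log\Delta}\le e^{CH}$$
blocks.

*Part 2.* Let $P$ be a component of $G[V_s]$, and fix a spanning tree of $P$. Starting from a port in $P$, repeatedly turn, and then cross if the new port belongs to a tree edge. This is the contour walk around the tree. It visits every port of $P$ using $\sum_{v\in P}\deg v$ turns and $2(|P|-1)$ crossings.

Cut this walk into consecutive pieces, ending a piece as soon as it has $(\Delta+2)t$ moves or $t$ crossings. Padding a piece with turns gives a short walk. There are at most $|V_s|/\ell\le|V_s|/t$ components, so the total number of pieces is at most
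$$\frac{(\Delta+2)|V_s|}{(\Delta+2)t}+\frac{2|V_s|}t+\frac{|V_s|}t=\frac{4|V_s|}t.$$
Assign each node to one piece that collects it, and discard the empty sets.

*Part 3.* In this partition, the blocks that are not large cover at most $|V_s|/2$ nodes. Hence at least $\alpha K/(2t+2)$ large blocks lie in $V_s$. There are at most $Ke^{CH}$ blocks in all, and $t\le H$. ∎

### B Proof of Theorem 3

Pad with zeros so that $d$ is a power of two, and delete the extra coordinates at the end. Add an independent standard Gaussian vector to every draw. Call a random vector *smoothed* if it is the sum of a vector of covariance at most $I$ and an independent standard Gaussian vector.

**Lemma 3.** *There is a universal $C_1\ge1$ such that, for independent smoothed vectors $g_1,\dots,g_k$ with arbitrary means and any nonzero multilinear form $\phi=\phi(g_1,\dots,g_k)$,*
$$\mathbb E|\phi|^{-1/2}\le C_1^k(\mathbb E\phi^2)^{-1/4}.$$

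*Proof.* We first show that, for smoothed $g$ and any nonzero matrix $A$,
$$\mathbb E\|Ag\|^{-1/2}\le C_1(\mathbb E\|Ag\|^2)^{-1/4}. \tag{6}$$
Let $f=\|A\|_F$ and $a=\|A\,\mathbb Eg\|$, so that $\mathbb E\|Ag\|^2\le a^2+2f^2$. Let $s_i$ be the singular values of $A$. Integrating over the Gaussian part gives, for $u>0$,
$$\mathbb E e^{-\|Ag\|^2/(2u^2)}\le\prod_i(1+s_i^2/u^2)^{-1/2}\le u/f.$$
Thus $\mathbb P(\|Ag\|\le u)\le\sqrt e\,u/f$, and $\mathbb E\|Ag\|^{-3/4}\le Cf^{-3/4}$.

If $a\le f$, then (6) follows from Jensen's inequality. If $a>f$, Chebyshev's inequality gives $\mathbb P(\|Ag\|<a/2)\le8f^2/a^2$. Hölder's inequality then gives
$$\mathbb E\|Ag\|^{-1/2}\le(a/2)^{-1/2}+Cf^{-1/2}(8f^2/a^2)^{1/3}\le Ca^{-1/2},$$
which proves (6).

Now let $n_j^2=\mathbb E[\phi^2\mid g_1,\dots,g_j]$. Given $g_1,\dots,g_{j-1}$, we have $n_j=\|Ag_j\|$ for some matrix $A$, and the conditional mean of $n_j^2$ is $n_{j-1}^2$. By (6), $\mathbb En_j^{-1/2}\le C_1\mathbb En_{j-1}^{-1/2}$. Iterating proves the lemma. ∎

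Write $\bar\mu=\mu/\|\mu\|$, and call a tuple *pure* if all its means equal $\mu$.

**Step 1: halving the dimension.** Let $j\le m$, and let $U:(\mathbb R^d)^{\otimes j}\to\mathbb R^D$ have orthonormal rows, with $D$ even. One call to the source gives ten conditionally independent vectors
$$F_i=U\big(g_1^{(i)}\otimes\dots\otimes g_j^{(i)}\big),\qquad i=1,\dots,10.$$
The call *passes* if $|\langle F_{2i-1},F_{2i}\rangle|\le4\cdot3^m\sqrt D$ for $i=1,2,3,4$. Set $W=\mathbf 1_{\rm pass}F_9F_{10}^\top$.

Condition on $Q_1,\dots,Q_m$. Let $\pi$ be the probability of passing, $f=\mathbb EF_1$ and $\Gamma=\mathbb EF_1F_1^\top$. The form $\langle F_1,F_2\rangle$ is multilinear in $2j$ smoothed vectors and has second moment $\|\Gamma\|_F^2$. Lemma 3 and Markov's inequality, applied to the four independent pairs, give
$$\pi\le\min\{1,\Psi^2D/\|\Gamma\|_F^2\},\qquad \Psi:=4\cdot3^mC_1^{4m}.$$
Since $\|f\|^2\le\|\Gamma\|_F$ and $(\operatorname{tr}\Gamma)^2\le D\|\Gamma\|_F^2$, every tuple satisfies
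$$\pi\|f\|^2\le\Psi\sqrt D,\qquad \pi(\operatorname{tr}\Gamma)^2\le\Psi^2D^2.$$
For a pure tuple each factor has second moment matrix at most $3I$. Hence $\Gamma\preceq3^mI$, and $\pi\ge3/4$ by Markov's inequality.

Removing the conditioning, the matrix $M=\mathbb EW=\mathbb E[\pi ff^\top]$ satisfies
$$M\succeq\tfrac34e^{-m}\beta^{2m}(U\bar\mu^{\otimes j})(U\bar\mu^{\otimes j})^\top,\qquad \operatorname{tr}M\le\Psi\sqrt D,\qquad \mathbb E\|W\|_F^2\le\Psi^2D^2.$$
Let $\hat M$ be the symmetrized average of $W$ over $N$ fresh calls. Except with probability $D^3/N$, we have $\|\hat M-M\|_F\le\Psi/\sqrt D$.

Let the rows of $O$ be the top $D/2$ orthonormal eigenvectors of $\hat M$. By Weyl's inequality, every unit vector $u\in\ker O$ satisfies
$$u^\top Mu\le\lambda_{D/2+1}(M)+2\Psi/\sqrt D\le4\Psi/\sqrt D.$$
Replacing $U$ by $OU$ therefore halves the dimension, and
$$\|U\bar\mu^{\otimes j}\|^2-\|OU\bar\mu^{\otimes j}\|^2\le6e^m\beta^{-2m}\Psi/\sqrt D. \tag{7}$$

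**Step 2: building the projection.** Let $D_0$ be the least power of two with $\sqrt{D_0}\ge30me^m\beta^{-2m}\Psi$. Then $D_0\le e^{C_\beta m}$. Start from the scalar $U=1$. For $j=1,\dots,m$, replace $U$ by $U\otimes I_d$, and apply Step 1 until at most $D_0$ rows remain.

Tensoring preserves the norm of the image of the corresponding power of $\bar\mu$. For each $j$, the losses (7) over $D=2D_0,4D_0,\dots$ sum to at most $1/(2m)$. There are at most $md$ halvings, each with $D\le dD_0$. Take $N=4md(dD_0)^3$. With probability at least $3/4$, the final map satisfies
$$\|U\bar\mu^{\otimes m}\|^2\ge\tfrac12,\qquad \|U\|_F^2\le D_0. \tag{8}$$
We store $U$ through the matrices $O$. It can then be evaluated on a product tensor, one factor at a time, in time polynomial in $m$, $d$ and $D_0$.

**Step 3: extracting a direction.** Fix $U$ satisfying (8). Draw independent standard Gaussian vectors $\xi,u_1,\dots,u_m$ and put
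$$\phi=\langle\xi,U(u_1\otimes\dots\otimes u_m)\rangle.$$
Output $\pm\nabla_{u_j}\phi/\|\nabla_{u_j}\phi\|$ for every $j$ with a nonzero gradient. Each gradient takes $d$ evaluations of $\phi$.

For the analysis, let $\nu=(4D_0)^{2/m}$, which is at most a constant $\nu_\beta$. Let $\mathbb P_\nu$ be the law under which each $u_j$ instead has variance $\nu$ in direction $\bar\mu$. Take an orthonormal basis with $e_1=\bar\mu$. Let $c_k$ be the sum of $\|U(e_{i_1}\otimes\dots\otimes e_{i_m})\|^2$ over the index sequences with exactly $k$ ones, and let $Z=\sum_kc_k\nu^k$. By (8), $Z\ge\nu^m/2$ and
$$\sum_{k<m/2}c_k\nu^k\le D_0\nu^{m/2}=\nu^m/4\le Z/2.$$

Put $X_j=\langle\nabla_{u_j}\phi,\bar\mu\rangle^2$ and $Y_j=\|\nabla_{u_j}\phi\|^2$. Expanding in the basis gives
$$\mathbb E_\nu Y_j\le Z,\qquad \sum_j\mathbb E_\nu X_j=\sum_kkc_k\nu^{k-1}\ge\frac{mZ}{4\nu}.$$
Choose $j$ with $\mathbb E_\nu X_j\ge Z/(4\nu)$, and let $\mathcal E=\{X_j>Y_j/(8\nu)\}$. Then $\mathbb E_\nu[X_j\mathbf 1_{\mathcal E}]\ge\mathbb E_\nu X_j/2$.

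The variable $X_j$ is the square of a multilinear form in $m$ independent centered Gaussian vectors. Any centered Gaussian $g$ satisfies $\mathbb E\|Ag\|^4\le3(\mathbb E\|Ag\|^2)^2$. Iterating this as in Lemma 3 gives $\mathbb E_\nu X_j^2\le3^m(\mathbb E_\nu X_j)^2$. By Cauchy–Schwarz, $\mathbb P_\nu(\mathcal E)\ge3^{-m}/4$.

Finally, let $Q=\sum_i\langle u_i,\bar\mu\rangle^2$. A chi-square Chernoff bound gives
$$\mathbb P_\nu(Q>16\nu m)\le2^{m/2}e^{-4m}\le3^{-m}/8.$$
The density of the standard law with respect to $\mathbb P_\nu$ is at least $e^{-Q/2}$. Hence $\mathbb P(\mathcal E)\ge e^{-8\nu m}3^{-m}/8$.

On $\mathcal E$, one output satisfies $\langle u,\mu\rangle\ge\gamma:=\beta/\sqrt{8\nu_\beta}$. Repeating Step 3 independently $\lceil16\cdot3^me^{8\nu m}\rceil$ times succeeds with probability at least $3/4$. Together with Step 2, this proves the theorem. ∎

### C Proofs of Lemma 2 and Theorem 4

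*Proof of Lemma 2.* Let $r=\mathbf y-X\theta$, $\hat v=\|r\|^2/b$ and $v=\mathbb E\hat v$. Put $\hat\omega=\max\{\omega,\sqrt{\hat v}\}$ and $\bar\omega=\max\{\omega,\sqrt v\}$. Since $v\ge\|z\|^2/\kappa$ and $\omega\ge\sigma$, each residual has $L^8$ norm at most $C\bar\omega$.

For a unit vector $u$, let $G_u=\langle Xu,r\rangle/b$ and $a=\|Xu\|/\sqrt b$. Then
$$\operatorname{Var}G_u\le C\bar\omega^2/b,\qquad |G_u|\le a\hat\omega,\qquad \|a\|_{L^4}\le\kappa,\qquad \|\hat v-v\|_{L^4}\le C\bar\omega^2/\sqrt b.$$
We have $2\rho\langle g,u\rangle=\omega G_u/\hat\omega$, and
$$\Big|\frac{\omega G_u}{\hat\omega}-\frac{\omega G_u}{\bar\omega}\Big|\le\frac{\omega a|\hat\omega-\bar\omega|}{\bar\omega}\le\frac{\omega a|\hat v-v|}{\bar\omega^2}.$$
The right side has $L^2$ norm at most $C\omega/\sqrt b$. The standard deviation of $\omega G_u/\bar\omega$ obeys the same bound. This proves the covariance estimate.

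If $z^\top\Sigma_sz\le\rho^2$, then $\mathbb EG_u^2\le\rho^2+C(\rho^2+\sigma^2)/b\le C\rho^2$ and $\mathbb P(\hat v>\omega^2)\le a_0^{-2}$. Also $\mathbb EG_u=\langle\Sigma_sz,u\rangle$. The bias in direction $u$ is thus at most $\mathbb E[|G_u|\mathbf 1_{\hat v>\omega^2}]\le C\rho/a_0$. ∎

**Lemma 4.** *Take $N$ samples from cluster $s$. Let $\Lambda(\theta)$ be the sum of squared residuals at $\theta$ minus that at $w^{(s)}$, and let $z=\theta-w^{(s)}$. There is $c_0=c_0(\kappa)>0$ such that, for all $\varsigma\ge\sigma$,*
$$\mathbb Ee^{-\Lambda(\theta)/(4\varsigma^2)}\le e^{-c_0N\min\{\|z\|^2/\varsigma^2,\,1\}},\qquad \|\Lambda(\theta)\|_{L^2}\le C\big(N\|z\|^2+\sigma\sqrt N\|z\|\big).$$

*Proof.* One sample contributes $\langle x,z\rangle^2-2\varepsilon\langle x,z\rangle$, whose second term is centered. This gives the second bound.

For the first, integrating over $\varepsilon$ bounds the exponential moment of one sample by $\mathbb Ee^{-\langle x,z\rangle^2/(8\varsigma^2)}$. By the Paley–Zygmund inequality, $\langle x,z\rangle^2\ge\|z\|^2/(2\kappa)$ with probability at least $c$. The moment is therefore at most $1-c(1-e^{-\|z\|^2/(16\kappa\varsigma^2)})$, and independence finishes the proof. ∎

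*Proof of Theorem 4.* We choose the constants in the following order.

- Choose $\epsilon_0\in(0,1/2]$ small in terms of $\kappa$, as required below for Select.
- Put $\beta=\epsilon_0/(4\kappa)$, take $\gamma$ from Theorem 3, and put $k_0=\lceil\gamma^{-2}\rceil+1$.
- Choose $a_0$ so that the bias in Lemma 2 is at most $\gamma\rho$.
- Every set passed to Select now has at most $e^{C_2H}$ members, where $C_2$ does not depend on $C_*$. Choose $C_*$ last.

We first analyze an idealized procedure in which each drawn block receives fresh independent data.

*Expand.* We claim that, if $\rho\ge\tau$ and $\|\theta-w^{(s)}\|\le\rho$, then with probability at least $2^{-k_0}$ the output contains a vector within $\epsilon_0\rho$ of $w^{(s)}$.

We have $b\ge cC_*$ and $b\rho^2\ge cC_*\sigma^2$. For large $C_*$, Lemma 2 therefore bounds all covariances in the source by $I$.

Consider a vertex $\theta'$ for which $z=w^{(s)}-\theta'$ satisfies $z^\top\Sigma_sz\le\rho^2$ and $\|z\|>\epsilon_0\rho$. Then $4\beta\rho\le\|\Sigma_sz\|\le\rho$. So the common mean $\mu$ of (3) on $V_s$ has $\beta\le\|\mu\|\le1$. By Lemma 1(3) and Theorem 3, with probability at least $1/2$ some output $u$ has $\langle u,\mu\rangle\ge\gamma$. It follows that $\langle u,\Sigma_sz\rangle\ge\gamma\rho$, and
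$$(z-\gamma\rho u)^\top\Sigma_s(z-\gamma\rho u)\le z^\top\Sigma_sz-\gamma^2\rho^2.$$
At the root $z^\top\Sigma_sz\le\rho^2$, so this decrease cannot occur $k_0$ times in succession. The claim follows.

*Select.* Suppose the candidate set contains $\theta^\circ$ within $\epsilon_0\rho$ of $w^{(s)}$, and the drawn block is large and lies in $V_s$. The block supplies $N\ge cnt$ samples. With $\varsigma=\max\{\rho,\sigma\}$, and since $\tau\le\sigma$,
$$N\rho^2/\varsigma^2\ge cnt\,\tau^2/\sigma^2\ge cC_*H.$$
By Lemma 4, a candidate at distance more than $\rho/2$ from $w^{(s)}$ satisfies
$$\mathbb P\big(\Lambda(\theta)\le c_0N\rho^2/2\big)\le e^{-c_0N\rho^2/(8\varsigma^2)}.$$
For large $C_*$, the union of these events over all candidates has probability at most $1/4$.

Also $N\rho^2\ge\sigma^2$, so $\mathbb E|\Lambda(\theta^\circ)|\le C\epsilon_0N\rho^2$. We take $\epsilon_0$ small enough that $\Lambda(\theta^\circ)\le c_0N\rho^2/2$ with probability at least $3/4$. Then Select returns a vector within $\rho/2$ of $w^{(s)}$ with probability at least $1/2$.

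*The population.* We maintain the invariant that, at scale $\rho$, at least $q_0J$ members lie within $\rho$ of each $w^{(s)}$. It holds initially. Given the invariant, a new member lies within $\rho/2$ of $w^{(s)}$ with probability at least
$$\tfrac12\cdot2^{-k_0}\cdot e^{-m}\cdot\tfrac12=2q_0.$$
The four factors account for sampling a good member, expanding it, drawing a suitable block and selecting correctly.

By the Chernoff bound, the invariant fails for a given cluster and scale with probability at most $e^{-q_0J/4}$. Since $S\le1/\alpha$, the total failure probability is at most $0.01$. The final subsample misses some cluster with probability at most $0.01$.

*Removing the idealization.* The procedure draws at most $N_0\le\Pi^C$ blocks, and these can all be drawn in advance, independently of the data. There are at least $K$ blocks in the family. By Lemma 1(1), some two of the drawn blocks intersect with probability at most $N_0^2(t+1)e^{CH}/K$. This is at most $0.01$ when $K\ge\Pi^C$ for a large enough $C$. Conditionally on any pairwise disjoint sequence of blocks, the real and idealized procedures have the same law. ∎

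### D Proof of Theorem 5

Condition on $\mathcal L$, which is independent of the second halves of the samples. For $v\in V_s$, let $\theta_v\in\mathcal L$ be a vector within $\tau$ of $w^{(s)}$, chosen to be the same throughout $V_s$. Define
$$\Lambda_v(\theta)=L_v(\theta)-L_v(w_v),\qquad e_v^k=p_v^k-L_v(w_v),$$
$$E_v(\theta)=4c_0\lceil n/2\rceil\min\{\|\theta-w_v\|^2,\sigma^2\}.$$

**Step 1: prices stay low.** We claim that for every offer $(B,\theta)$ and every $k$,
$$\sum_{v\in B}\big(p_v^k-L_v(\theta)-\eta\big)_+\le\lambda. \tag{9}$$
This holds at $k=0$. For the induction step, let $B'=\{v\in B:p_v^k>L_v(\theta)\}$. A price rises by at most $\eta$ per round, so nodes outside $B'$ contribute zero at time $k+1$. If $(B',\theta)$ is an open offer, no price in $B'$ rises, and the sum does not increase. Otherwise the new sum is at most $\sum_{v\in B'}(p_v^k-L_v(\theta))\le\lambda$. This proves (9).

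Applying (9) to singletons gives $p_v^T-p_v^0\le\lambda+\eta$. Hence
$$\sum_{k<T}N_v^k=T-\frac{p_v^T-p_v^0}{\eta}\ge\frac T2, \tag{10}$$
so step 4 of Algorithm 1 is well defined. Applying (9) to the blocks of Lemma 1(2), paired with the vectors $\theta_v$, gives
$$\sum_ve_v^k\le\frac{4K\lambda}t+K\eta+\sum_v\Lambda_v(\theta_v). \tag{11}$$

**Step 2: prices bound the errors.** Put
$$\Xi=\sum_{(B,\theta)}\Big(\sum_{v\in B}\big(E_v(\theta)-\Lambda_v(\theta)\big)-\lambda\Big)_+ .$$
Lemma 4 gives $\mathbb E\exp\{(E_v(\theta)-\Lambda_v(\theta))/(4\sigma^2)\}\le1$, and different nodes are independent. Since $a_+\le4\sigma^2e^{a/(4\sigma^2)}$, each summand of $\Xi$ has mean at most $4\sigma^2/\bar N$. Thus $\mathbb E\Xi\le4\sigma^2K$.

By (4), an open offer satisfies $\sum_{v\in B}\Lambda_v(\theta)+\lambda<\sum_{v\in B}e_v^k$. Therefore, in every round,
$$\mathcal R_k:=\sum_{(B,\theta)\text{ open}}\ \sum_{v\in B}E_v(\theta)\le\Xi+\sum_vN_v^ke_v^k. \tag{12}$$
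This inequality holds pathwise, so the dependence of the prices on the data causes no difficulty.

**Step 3: averaging over rounds.** Square the identity $e_v^{k+1}=e_v^k+\eta(1-N_v^k)$ and sum over $k$. This gives
$$\frac1T\sum_{k<T}(N_v^k-1)e_v^k\le\frac{(e_v^0)^2}{2\eta T}+\frac{\eta\bar N^2}2\le\frac{\sigma^2(e_v^0)^2}{8\lambda^2}+\frac{\sigma^2}2. \tag{13}$$
Here $e_v^0=\min_{\theta\in\mathcal L}\Lambda_v(\theta)$. Since $|\mathcal L|\le\bar N$, Lemma 4 gives $\mathbb P(e_v^0<-\lambda-u)\le e^{-u/(4\sigma^2)}$ for $u\ge0$. In the other direction, $e_v^0\le\Lambda_v(\theta_v)$, and
$$\|\Lambda_v(\theta_v)\|_{L^2}\le C(n\tau^2+\sigma\sqrt n\,\tau)\le C\sigma^2h\le C\lambda.$$
Hence $\mathbb E(e_v^0)^2\le C\lambda^2$.

Combining (11), (12) and (13), and using $\lambda/t\le C\sigma^2h$, we obtain
$$\mathbb E\Big[\frac1T\sum_{k<T}\mathcal R_k\Big]\le CK\sigma^2h.$$
By (10), each node chooses uniformly among at least $T/2$ triples. Consequently $\mathbb E\sum_vE_v(\hat w_v)\le CK\sigma^2h$. Dividing by $4c_0\lceil n/2\rceil K$ proves the theorem. ∎
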